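\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{hyp}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{\bf Neyman-Pearson classification in polynomial time\\ when one class is log-concave}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex surrogates make Neyman-Pearson classification tractable, but the resulting classifier can have almost no power when a good linear classifier exists. We remove this gap whenever one of the two classes has a log-concave density, up to a bounded factor. The other class is arbitrary, and both are known only through samples. For every fixed $\eps>0$, we compute in time polynomial in the dimension, $1/\alpha$ and $1/\beta$ a classifier such that, with high probability, (i) its true type~I error is at most $\alpha$, and (ii) its true type~II error is at most $1+\eps$ times that of the best linear classifier of level $(1-\eps)\alpha$, plus $\beta$. The type~II error is also within $\eps+\beta$ of the best at level $\alpha$ itself. The classifier solves a hinge loss program over piecewise polynomials on a learned partition. The partition is found through a new structure theorem for linear chance constraints, which rests on the recent solution of the Kannan-Lov\'asz-Simonovits conjecture.
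\end{abstract}

\textbf{keywords}: Neyman-Pearson paradigm, anomaly detection, convex surrogate, log-concave distribution, approximation scheme, chance constraint.

\section{Introduction}
In Neyman-Pearson (NP) classification, one fixes a small level $\alpha$ for the type~I error and seeks the smallest type~II error compatible with it. Anomaly detection is the standard example. It may be reasonable to assume something about the shape of normal data, but rarely about the anomalies.

One would like a procedure with three properties. It should respect the level with high probability, its type~II error should be nearly the best in a reference class, and it should run in polynomial time. Rigollet and Tong \cite{RT} obtained all three for weighted majority votes, after replacing both errors by convex surrogates. They left open the effect of this replacement. The effect can be severe: Proposition~\ref{P:neg} gives an example where the convexified program has vanishing power and the best linear rule has power at least $1/2$.

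This paper obtains the three properties for the true errors. Some assumption is needed, since otherwise the problem is computationally hard under standard conjectures. We assume that \emph{one} of the two classes is log-concave up to a bounded factor, and nothing about the other. We show that one can then learn a dictionary of polynomial size on which the hinge loss has almost no gap: every linear classifier is matched by a combination of dictionary elements whose two \emph{hinge} errors exceed its two \emph{true} errors by a factor at most $1+\eps$, up to small additive terms.

Section~\ref{S:setup} fixes the setting. Section~\ref{S:cvx} reviews earlier work and defines the classifier, and Section~\ref{S:main} states its guarantees. Section~\ref{S:cc} presents the result on chance constraints behind them. Proofs are in the Appendix.

We write $Pf=\int f\,dP$, $P_A=P(\cdot\mid A)$, and $\hat P$ for an empirical measure. The Euclidean norm of a vector or tensor is $|\cdot|$, and the operator norm of a matrix is $\|\cdot\|$. Throughout, the dimension is $M\ge2$, the confidence parameter is $\delta\in(0,1/2]$, and
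$$\ell=M\log(2/\delta).$$
A constant $C$ depends only on the parameters declared fixed in a statement and may change from line to line. Since $\ell\geq2$, constant factors can be absorbed in $\ell^C$.

\section{Binary classification}\label{S:setup}
\subsection{Classifiers and their errors}
Given real-valued base classifiers $h_1,\dots,h_M$, we identify an observation with its vector of scores $x\in\R^M$. The $h_j$ may simply be the covariates. Let $P^-$ and $P^+$ be the laws of $x$ in the null class $Y=-1$ and the alternative class $Y=1$. We observe two independent i.i.d.\ samples from them, of sizes $n^-$ and $n^+$.

As in the Neyman-Pearson lemma, a classifier is a function $\phi:\R^M\to[0,1]$ that gives the probability of predicting $1$. Its errors are
$$R^-(\phi)=P^-\phi,\qquad R^+(\phi)=P^+(1-\phi).$$
A weighted majority vote predicts $1$ on a halfspace. We compete with all closed halfspaces $H=\{x:w\cdot x\ge z\}$, with no restriction on the weights and no margin. The oracle type~II error is
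$$\gamma(\alpha)=\inf\{P^+(H^c):\ H\text{ a halfspace},\ P^-(H)\le\alpha\}.$$

A real function $g$ defines the classifier $[g]=\min(1,g_+)$. Its errors are at most the \emph{hinge errors} $P^-g_+$ and $P^+(1-g)_+$. With $h=2g-1$, these are one half of the surrogate errors of \cite{RT} for the hinge loss.

\subsection{Regular classes}
\begin{defin}
For $B\ge0$, let $\cL_B$ be the set of probability measures on $\R^M$ with a density $e^{-V+W}$, where $V:\R^M\to\R\cup\{+\infty\}$ is convex and $W$ is measurable with $0\le W\le B$.
\end{defin}

\begin{hyp}\label{A}
At least one of $P^-$ and $P^+$ belongs to $\cL_B$. We call it the regular class.
\end{hyp}

The family $\cL_0$ consists of all log-concave densities, including the uniform law on any convex body. For $B>0$ the density may be multimodal or discontinuous. The family $\cL_B$ is preserved by invertible affine maps and by conditioning on convex sets of positive mass. We call $P$ \emph{$\tau$-isotropic} if its mean has norm at most $\tau$ and $\|\Cov(P)-I\|\le\tau$.

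We use one deep result, the Kannan-Lov\'asz-Simonovits (KLS) inequality. It was proved by Bizeul, Klartag and Lehec \cite[Theorem~1.1]{BKL} using a criterion of Song and Zhang; see also \cite{BK}.

\begin{thm}[KLS inequality]\label{T:KLS}
There is a universal constant $C_0$ such that, in every dimension, every log-concave probability measure $\nu$ and every locally Lipschitz $f\in L^2(\nu)$ satisfy
$$\Var_\nu f\le C_0\|\Cov(\nu)\|\int|\nabla f|^2\,d\nu .$$
\end{thm}

\section{Neyman-Pearson classification via convex optimization}\label{S:cvx}
\subsection{Previous results and new input}
Empirical risk minimization with the indicator loss has good statistical guarantees in the NP problem \cite{CHHS,SN,KK}; see \cite{Hu} for recent work on linear rules. These results do not come with efficient algorithms. Plug-in rules \cite{To} rely on assumptions about both classes. The umbrella algorithm \cite{TFL} gives any score the right level, but does not ensure that the score is good. The program of \cite{RT} is efficient and is compared with a surrogate oracle. Such an oracle can be poor already in ordinary classification \cite{BLSS}.

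For ordinary classification, Awasthi, Balcan and Long \cite{ABL} approximate the error of the best homogeneous halfspace within a constant factor under isotropic log-concave marginals. Zheng \cite{Zh} recently did so for affine halfspaces. Daniely \cite{Da15} obtains a factor $1+\eps$ for the uniform law on the sphere, by combining localization with polynomial regression. These results restrict the pooled law of the two classes, so they do not allow arbitrary anomalies. Gao, Shan, Srinivas and Vijayaraghavan \cite{GSSV} allow an arbitrary distribution in a related problem, where volume plays the role of the type~I error. They match the best ball up to a volume factor $\exp(M^{1/2+o(1)})$.

The closest method is polynomial approximation \cite{KKMS}. Kanade and Thaler \cite{KT} combine one-sided approximations with a hinge loss program, and under a log-concave law every halfspace has one-sided approximations whose degree depends only on the additive error \cite{KKM}. This handles our problem when a constant additive loss on the regular class is acceptable. For a regular null, however, the additive loss must be below $\alpha$. The degree then has to grow like a power of $1/\alpha$.

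\begin{prop}\label{P:neg}
Let $P^-$ be uniform on $[-1,1]^M$, let $H=\{x_1\ge1-2\alpha\}$, and let $P^+=\frac12P^-+\frac12P^-_H$, so that $\gamma(\alpha)\le1/2$. If $g$ minimizes $P^+(1-g)_+$ over polynomials of degree at most $k$ subject to $P^-g_+\le\alpha$, then
$$R^+([g])\ge1-5(k+1)^2\sqrt\alpha .$$
\end{prop}

The case $k=1$ is the hinge program of \cite{RT} with free scale and offset. Constant power requires $k\gtrsim\alpha^{-1/4}$, and hence $M^{\Omega(\alpha^{-1/4})}$ monomials for large $M$. For the same task, our dictionary has $M^{C}\alpha^{-\eps}$ elements.

We keep the degree constant and cut the space into convex cells instead. A cell has to be cut if some halfspace holds a fixed share of the arbitrary class and a tiny share of the regular class. The difficulty is to find a comparable halfspace efficiently. A nonconvex region would not do, because conditioning on it destroys regularity.

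If the halfspace is many standard deviations away from the regular class, a semidefinite program finds a substitute. But a log-concave law can also end abruptly within a few standard deviations, as the cube does, and the first two moments do not reveal where. Our main new input, Theorem~\ref{T:edge}, is that the directions in which this happens have a net of polynomial size, and that the net can be learned.

Several tools are borrowed. The analysis of the tree follows the potential argument of Kearns and Mansour \cite{KM}. Gaussian rounding goes back to \cite{GW}. Random contractions come from tensor decomposition \cite{MSS,SS}, and the cumulant expansion \eqref{E:cum} is classical \cite{Ba}.

\subsection{Convexified NP classifier on a learned partition}
Let $\alpha,\beta,\eps\in(0,1)$ and $\eps_0=\eps/5$. Write $P$ for the regular class and $Q$ for the other. The procedure has two stages, each of which is given half of each sample.

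\medskip\noindent\emph{First stage.} We grow a binary tree of convex cells from the root $\R^M$. It uses the routine \textsc{Split} of Proposition~\ref{P:split} and parameters $D,m,p_0,q_0,k$ specified in Section~\ref{S:tree}. At a cell $A$, draw fresh batches of $\lceil m/p_0\rceil$ points from $P$ and $\lceil m/q_0\rceil$ points from $Q$, and apply the first rule that fits.
\begin{enumerate}
\item If a fraction at most $2p_0$ of the $P$-batch lies in $A$, then $A$ is a \emph{$P$-light} leaf.
\item If a fraction at most $2q_0$ of the $Q$-batch lies in $A$, then $A$ is a \emph{$Q$-light} leaf.
\item If $A$ has depth $D$, it is a \emph{deep} leaf.
\item Run \textsc{Split} on the first $m$ points of each batch that lie in $A$. If it returns a halfspace $H'$, the children of $A$ are $A\cap H'$ and $A\setminus H'$. Otherwise $A$ is a \emph{settled} leaf.
\end{enumerate}
Let $\cG$ be the vector space of functions that agree on each leaf with a polynomial of degree at most $k$. If it is not known which class is regular, build both trees and take the sum of the two spaces.

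\medskip\noindent\emph{Second stage.} With the remaining observations, solve the linear program
\begin{equation}\label{E:LP}
\min_{\substack{g\in\cG\\ \hat P^-g_+\le(1-\eps_0)\alpha}}\hat P^+(1-g)_+ .
\end{equation}
It is feasible since $0\in\cG$. The output is $\hat\phi=[\hat g]$ for a solution $\hat g$.

In running times, an arithmetic operation or a Gaussian draw has unit cost. As is customary, we treat linear programs, semidefinite programs and eigenvalue problems as solvable in time polynomial in their size.

\section{Performance bounds}\label{S:main}
Fix $B$ and $\eps$. For a sufficiently large $C=C(B,\eps)$, the procedure uses samples of sizes
\begin{equation}\label{E:n1}
n^-=n^+=\Big(\frac{\ell}{\alpha\beta}\Big)^C .
\end{equation}
If the null is designated as the regular class, it needs only
\begin{equation}\label{E:n2}
n^-=(\ell/\beta)^C\alpha^{-1-\eps},\qquad n^+=(\ell/\beta)^C\alpha^{-\eps}.
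\end{equation}
In both cases its running time is polynomial in $n^-+n^+$.

\subsection{Control of type~I error}
The level does not depend on Assumption~\ref{A}.

\begin{thm}\label{T:I}
For arbitrary $P^-$ and $P^+$, we have $R^-(\hat\phi)\le\alpha$ with probability at least $1-\delta$.
\end{thm}

\subsection{Simultaneous control of the two errors}
We first state the guarantee of the routine that cuts the cells.

\begin{prop}\label{P:split}
Fix $B\geq0$ and $a,\sigma\in(0,1)$. There are a constant $\eta\in(0,1)$ and a routine \textsc{Split}, which takes $m=\ell^C$ draws from each of $P$ and $Q$ and runs in time polynomial in $m$, with the following property. If $P\in\cL_B$ and $Q$ is arbitrary, then with probability at least $1-\delta$ one of the following holds:
\begin{itemize}
\item[(i)] it returns a halfspace $H'$ with $Q(H')\ge a/250$ and $P(H')\le\sigma$;
\item[(ii)] it returns nothing, and every halfspace $H$ with $P(H)\le\eta$ has $Q(H)<a$.
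\end{itemize}
\end{prop}

The next proposition says that the hinge loss has almost no gap on $\cG$.

\begin{prop}\label{P:gap}
Fix $B\ge0$ and $\eps\in(0,1)$. Let $\alpha_0,\beta_0\in(0,1/2]$ and $\Gamma=(\ell/\beta_0)^C\alpha_0^{-\eps}$. The parameters of the first stage can be chosen, with $k=k(B,\eps)$, so that it always uses at most $\Gamma/\alpha_0$ draws from $P$ and $\Gamma$ draws from $Q$, and $\dim\cG\le\Gamma$. If moreover $P\in\cL_B$, then with probability at least $1-\delta$, for every halfspace $H$ there is a nonnegative $g\in\cG$ such that
$$Pg\le(1+\eps)P(H)+\alpha_0,\qquad Q(g<1)\le(1+\eps)Q(H^c)+\beta_0,$$
and $P(g>Ct^k)\le e^{-t}$ for all $t\ge1$.
\end{prop}

The classifier $\hat\phi$ uses this proposition with accuracy $\eps_0$ and confidence parameter $\delta/2$. The tolerances $(\alpha_0,\beta_0)$ are $(\eps_0\alpha,\beta/4)$ if $P=P^-$, and $(\beta/4,\eps_0\alpha)$ if $P=P^+$. Our main result follows.

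\begin{thm}\label{T:main}
Fix $B\ge 0$ and $\eps\in(0,1)$, and let Assumption~\ref{A} hold. For all $\alpha,\beta\in(0,1)$, the classifier $\hat\phi$ is computed in time polynomial in $M$, $1/\alpha$, $1/\beta$ and $\log(1/\delta)$. With probability at least $1-2\delta$, it satisfies $R^-(\hat\phi)\le\alpha$ and
\begin{equation}\label{E:main}
R^+(\hat\phi)\le\min\Big\{(1+\eps)\,\gamma\big((1-\eps)\alpha\big),\ \gamma(\alpha)+\eps\Big\}+\beta .
\end{equation}
\end{thm}

The dependence of $n^-$ on $\alpha$ in \eqref{E:n2} is optimal up to the factor $\alpha^{-\eps}$. To see this, let $\alpha\le1/8$ and let only the first coordinate be informative. Take $P^+$ uniform on $[1,1+8\alpha]$, and take $P^-$ uniform on either $[0,1]$ or $[0,1+8\alpha]$. In the first case $\gamma(\alpha)=0$. In the second, every classifier of level $\alpha$ has type~II error at least $3/4$. The two nulls are within $8\alpha$ in total variation, so telling them apart takes $\Omega(1/\alpha)$ null observations.

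Two other features of the theorem are forced by known hardness results. Given a labeled pair $(X,Y)$ with $p=\p(Y=1)$, let $P^-$ be the law of $X$ and $P^+$ its law given $Y=1$. The misclassification probability of $\phi$ is then $p+P^-\phi-2pP^+\phi$. Running an NP procedure on a grid of levels therefore learns halfspaces agnostically with excess risk $O(\eps+\beta)$. For arbitrary marginals, this takes superpolynomial time under the assumptions of \cite{Da16,Ti}, so Assumption~\ref{A} cannot simply be dropped. For Gaussian marginals, it cannot be done in time polynomial in both $M$ and the inverse excess risk if learning with errors is subexponentially hard \cite{DKR}. Hence polynomial dependence on $1/\eps$ is not to be expected.

\subsection{A different sampling scheme}
Suppose now that we observe i.i.d.\ labeled pairs, and let $R=(1-p)R^-+pR^+$ be the usual risk, where $p=\p(Y=1)$. Theorem~\ref{T:main} gives an approximation scheme for this risk too.

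\begin{cor}\label{C:risk}
Fix $B\ge0$ and $\eps\in(0,1)$, and let Assumption~\ref{A} hold. From $(\ell/\beta)^C$ labeled pairs, one can compute in polynomial time a nonrandomized classifier $\hat\psi$ such that, with probability at least $1-\delta$,
$$R(\hat\psi)\le(1+\eps)\inf_H R(\1_H)+\beta .$$
\end{cor}

\section{Chance constraints}\label{S:cc}
A level constraint on a halfspace is a linear chance constraint on its normal vector. Consider its feasible unit vectors,
$$\mathcal E(P,Z,\eta)=\{w\in\R^M:\ |w|=1,\ P(w\cdot x\ge Z)\le\eta\}.$$
For the standard Gaussian law this set is empty once $\eta$ is small in terms of $Z$. For other log-concave laws it can be large. The next theorem shows that it always has a net of polynomial size, whereas nets of the whole sphere have exponential size.

\begin{thm}\label{T:edge}
Fix $B\ge0$, $Z>0$ and $\rho\in(0,1)$. There are constants $\eta,\tau\in(0,1/2]$ and $C$ such that, for every $\tau$-isotropic $P\in\cL_B$, the following hold.
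\begin{itemize}
\item[(i)] The set $\mathcal E(P,Z,\eta)$ is covered by $M^C$ balls of radius $\rho$.
\item[(ii)] With $\ell^C$ draws from $P$ and in time $\ell^C$, one can compute a finite set $\cN\subset\R^M$ such that, with probability at least $1-\delta$, every $w\in\mathcal E(P,Z,\eta)$ is within distance $\rho$ of $\cN$.
\end{itemize}
\end{thm}

The exponent must depend on $(Z,\rho)$. For the isotropic cube and $Z=\sqrt{3j}$, the $\binom Mj$ unit vectors with $j$ coordinates equal to $j^{-1/2}$ all belong to $\mathcal E(P,Z,0)$, and they are $\sqrt{2/j}$-separated.

Theorem~\ref{T:KLS} enters the paper only through the cumulant bound used for Theorem~\ref{T:edge}. With Klartag's earlier bound \cite{Kl}, in which $C_0$ is replaced by $O(\log M)$, the same proofs give running times quasi-polynomial in $M$.

Our results have some limitations. The exponents are very large and we do not track them. The classifier $\hat\phi$ is piecewise polynomial and is not itself a halfspace. Finally, Assumption~\ref{A} requires a density, so it excludes discrete scores such as decision stumps.

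\section{Appendix}
The proofs use Lemmas~\ref{L:facts}--\ref{L:sand}, which are collected in Section~\ref{S:tech} and do not depend on the other results of this Appendix. The logical order is Theorem~\ref{T:edge}, Proposition~\ref{P:split}, Proposition~\ref{P:gap}, and then Theorems~\ref{T:I} and~\ref{T:main}.

\subsection{Proof of Proposition~\ref{P:neg}}
Since $0$ is feasible, $P^+(1-g)_+\le1$, and so $P^-(1-g)\le2$. Hence $P^-|g|=2P^-g_+-P^-g\le3$.

Let $q\ne0$ be a univariate polynomial of degree at most $k$. Write $\|q\|_1$ for its $L^1$ norm under the uniform law on $[-1,1]$, and let $s=\max_{[-1,1]}q_+$. Expansion in Legendre polynomials gives $\max_{[-1,1]}|q|\le(k+1)^2\|q\|_1$. By Markov's inequality for derivatives, $|q'|\le J:=(k+1)^4\|q\|_1$ on $[-1,1]$. Therefore $q_+\ge s/2$ on a subinterval of length $s/(2J)\le1/2$, which gives
$$s^2\le8(k+1)^4\|q\|_1\|q_+\|_1 .$$
Apply this to $g$ as a function of $x_1$ and integrate over the other coordinates, which are uniform under both classes. By Cauchy-Schwarz, $P^+g_+\le(k+1)^2\sqrt{24\alpha}$. \qed

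\subsection{Proof of Theorem~\ref{T:I}}
Condition on the first stage. Let $N=\dim\cG$, and let $n$ be the number of null observations in \eqref{E:LP}. Since $\cG$ contains the constants, the sets $S=\{g>t\}$, $g\in\cG$, $t\in\R$, have VC dimension at most $N$. By the relative deviation inequality \cite[Theorem~5.1]{BBL}, with probability at least $1-\delta$ they all satisfy
$$P^-(S)\le\hat P^-(S)+\sqrt{\Delta P^-(S)},\qquad \Delta=\frac{4\,\big(N\log(2n+1)+\log(4/\delta)\big)}{n}.$$
The bound on $N$ in Proposition~\ref{P:gap} holds for all distributions. As $\eps_0<\eps$, both \eqref{E:n1} and \eqref{E:n2} ensure $\Delta\le\eps_0^2\alpha$. Now $[g]=\int_0^1\1(g>t)\,dt$, so Jensen's inequality and the constraint in \eqref{E:LP} give
$$R^-(\hat\phi)\le(1-\eps_0)\alpha+\eps_0\sqrt{\alpha R^-(\hat\phi)} .$$
This is impossible if $R^-(\hat\phi)>\alpha$. \qed

\subsection{Proof of Proposition~\ref{P:split}}
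We begin with the case where a fixed share of the points lies far out in some direction.

\begin{lem}\label{L:far}
Let $P$ be $\frac12$-isotropic and let $\hat Q$ be an empirical measure on $m$ points. Suppose that $\hat Q(|u\cdot x|\ge Z)\ge b>0$ for some unit vector $u$. Given $b$ and $Z>0$, one can compute in time polynomial in $m,\ell,1/b$ a list of halfspaces which, with probability at least $1-\delta$, contains an $H'$ with
$$\hat Q(H')\ge b/56,\qquad P(H')\le\big(30/(bZ)\big)^2 .$$
\end{lem}
\begin{proof}
Maximize the concave function $\Phi(\Sigma)=\hat Q\min(1,x^\top\Sigma x/Z^2)$ over positive semidefinite matrices of trace one. This is a semidefinite program, and $\Phi(uu^\top)\ge b$. We can therefore find $\Sigma$ with $\Phi(\Sigma)\ge b/2$, and then $\hat Q(x^\top\Sigma x\ge bZ^2/4)\ge b/4$.

Draw $\xi\sim N(0,\Sigma)$ and let $H'=\{\xi\cdot x\ge\sqrt b\,Z/2\}$. A standard normal variable exceeds $1$ with probability at least $1/7$, so $\E\hat Q(H')\ge b/28$. Thus $\hat Q(H')\ge b/56$ with probability at least $b/56$. Since $\E|\xi|^2=1$, with probability at least $b/112$ we have both this and $|\xi|^2\le112/b$. In that case
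$$P(H')\le\frac{4P(\xi\cdot x)^2}{bZ^2}\le\frac{8|\xi|^2}{bZ^2}\le\frac{896}{b^2Z^2}.$$
Repeat the draw $\lceil(112/b)\log(1/\delta)\rceil$ times.
\end{proof}

We now prove the proposition. With $K$ from Lemma~\ref{L:facts}, set
$$Z=\frac{130}{a\sqrt\sigma},\qquad \rho=\frac{\sigma}{12KZ}.$$
Take $\eta$ and $\tau$ from Theorem~\ref{T:edge}, and decrease $\eta$ so that $\eta\le\sigma/6$.

The routine changes coordinates using the mean and covariance of half of the $P$-sample, and returns nothing if that covariance is singular. It computes the set $\cN$ of Theorem~\ref{T:edge} from the other half. It then forms two families of candidates:
\begin{itemize}
\item the halfspaces of Lemma~\ref{L:far} with $b=a/3$;
\item the halfspaces $\{x:w'\cdot x\ge w'\cdot y\}$, for $w'\in\cN\setminus\{0\}$ and $y$ in the $Q$-sample.
\end{itemize}
It returns a candidate with $\hat Q(H')\ge a/168$ and $\hat P(H')\le3\sigma/4$ if there is one.

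For $m=\ell^C$, the following hold together with probability at least $1-\delta$. In the new coordinates $P$ is $\tau$-isotropic (Lemma~\ref{L:est}). The conclusion of Theorem~\ref{T:edge}(ii) holds, as does that of Lemma~\ref{L:far} if its hypothesis is met. Finally, by the VC inequality, $|\hat Q(H)-Q(H)|\le a/1000$ and $|\hat P(H)-P(H)|\le\sigma/4$ for all halfspaces.

On this event, any returned halfspace satisfies (i). It remains to show that some candidate is accepted whenever there is a halfspace $H=\{w\cdot x\ge z\}$, $|w|=1$, with $P(H)\le\eta$ and $Q(H)\ge a$. It suffices to find a candidate with $\hat Q(H')\ge a/168$ and $P(H')\le\sigma/2$.

If $\hat Q(|u\cdot x|\ge Z)\ge a/3$ for some unit $u$, Lemma~\ref{L:far} provides one. Assume that there is no such $u$. Since $\hat Q(H)\ge 2a/3$, we must have $z<Z$. Hence $w\in\mathcal E(P,Z,\eta)$, and some $w'\in\cN$ satisfies $|w-w'|\le\rho<1$. The set $F=\{|(w-w')\cdot x|>\rho Z\}$ has $\hat Q(F)<a/3$ and $P(F)\le2/Z^2$. For $H'=\{w'\cdot x\ge z-\rho Z\}$ we have
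$$H\setminus F\subset H'\subset\{w\cdot x\ge z-2\rho Z\}\cup F .$$
So $\hat Q(H')\ge a/3$ and, by Lemma~\ref{L:facts}(iii),
$$P(H')\le\eta+2K\rho Z+2/Z^2\le\sigma/2 .$$
Raise the threshold of $H'$ until its boundary meets a point of the $Q$-sample. This gives a candidate with the same $\hat Q$-mass and no larger $P$-mass. \qed

\subsection{Proof of Proposition~\ref{P:gap}}\label{S:tree}
\emph{Parameters.} Set
$$a=\eps/2,\qquad c=a/250,\qquad\theta=c\eps/80,\qquad\sigma=(c/4)^{1/\theta},$$
$$D=\Big\lceil\frac8c\log\Big(\frac2{\beta_0}\Big(\frac4{\alpha_0}\Big)^{\theta}\Big)\Big\rceil,\qquad L=2^D,\qquad p_0=\frac{\alpha_0}{4L},\qquad q_0=\frac{\beta_0}{8L}.$$
Run \textsc{Split} with parameters $a,\sigma$ and confidence parameter $\delta'=\delta/(6L)$. Let $\eta$ be its constant and $m\ge3\log(1/\delta')$ its sample size. Let $k$ be the degree given by Lemma~\ref{L:sand} for $\zeta=\eps\eta$. Both $\eta$ and $k$ depend only on $B$ and $\eps$.

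We have $L\le\beta_0^{-C}\alpha_0^{-\eps/10}$ and $m\le\ell^CL$. The tree has at most $L$ leaves and $2L$ nodes. It uses at most $2L\lceil m/p_0\rceil$ draws from $P$ and $2L\lceil m/q_0\rceil$ from $Q$, and $\dim\cG\le L(M+1)^k$. This gives the stated sizes.

\medskip\noindent\emph{A good event.} Each cell $A$ is determined before its batches are drawn. By Chernoff's bound, except with probability $2e^{-m/3}\le2\delta'$, the first two rules are accurate at $A$ in the following sense. The test in rule~1 succeeds only if $P(A)\le4p_0$ and fails only if $P(A)\ge p_0$. The test in rule~2 succeeds only if $Q(A)\le4q_0$.

If rule~4 is reached, each batch has more than $2m$ points in $A$. Given which points these are, they are independent draws from $P_A$ and $Q_A$. Since $A$ is convex, $P_A\in\cL_B$, and Proposition~\ref{P:split} applies. By a union bound, with probability at least $1-\delta$ all tests are accurate and all calls to \textsc{Split} succeed. We work on this event.

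\medskip\noindent\emph{Light and deep leaves.} The $P$-light leaves have total $P$-mass at most $\alpha_0$. The $Q$-light leaves have total $Q$-mass at most $\beta_0/2$. For the deep leaves, put $\Psi(A)=P(A)^\theta Q(A)^{1-\theta}$. When $A$ is cut by $H'$, we have $P_A(H')\le\sigma$ and $Q_A(H')\ge c$. As $\theta\le1/2$,
$$\Psi(A\cap H')+\Psi(A\setminus H')\le\big(\sigma^\theta+(1-c)^{1-\theta}\big)\Psi(A)\le(1-c/4)\Psi(A).$$
The sum of $\Psi$ over the cells of depth $D$ is thus at most $e^{-cD/4}$. A deep leaf has $P(A)\ge p_0$, so $Q(A)\le Q(A)^{1-\theta}\le p_0^{-\theta}\Psi(A)$. Since $L^\theta\le e^{cD/8}$,
$$\sum_{A\text{ deep}}Q(A)\le e^{-cD/4}(4L/\alpha_0)^\theta\le e^{-cD/8}(4/\alpha_0)^\theta\le\beta_0/2 .$$

\medskip\noindent\emph{Construction of $g$.} Let $H$ be any halfspace. Set $g=1$ on $P$-light leaves, and $g=0$ on $Q$-light and deep leaves. Together these leaves contribute at most $\alpha_0$ to $Pg$ and at most $\beta_0$ to $Q(g<1)$. On a settled leaf $A$ there are two cases.
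\begin{itemize}
\item If $P_A(H)\le\eta$, then $Q_A(H)<\eps/2$, so $Q(A)\le(1+\eps)Q(A\setminus H)$. Set $g=0$ on $A$.
\item If $P_A(H)>\eta$, let $g$ be on $A$ the polynomial given by Lemma~\ref{L:sand} for $P_A$. Then $P_Ag\le P_A(H)+\eps\eta\le(1+\eps)P_A(H)$, and $A\cap\{g<1\}\subset A\setminus H$.
\end{itemize}
In both cases $P(g\1_A)\le(1+\eps)P(A\cap H)$ and $Q(A\cap\{g<1\})\le(1+\eps)Q(A\setminus H)$. Summing over the leaves proves the two inequalities. The tail bound holds under each $P_A$ by Lemma~\ref{L:sand}, and hence under $P$. \qed

\subsection{Proof of Theorem~\ref{T:main}}
By Theorem~\ref{T:I}, it suffices to prove \eqref{E:main} with probability $1-\delta$. Condition on a first stage for which the conclusion of Proposition~\ref{P:gap} holds; this has probability at least $1-\delta/2$. For every halfspace $H$ there is then $g\in\cG$ with
\begin{equation}\label{E:both}
P^-g_+\le(1+\eps_0)P^-(H)+\eps_0\alpha,\qquad P^+(1-g)_+\le(1+\eps_0)P^+(H^c)+\beta/4 .
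\end{equation}
If $P=P^-$, this follows from $(1-g)_+\le\1(g<1)$ for $g\ge0$. If $P=P^+$, apply the proposition to the closure of $H^c$, which has the same $P^+$-mass as $H^c$. It gives $\tilde g\ge0$, and $g=1-\tilde g$ satisfies $g_+\le\1(\tilde g<1)$ and $(1-g)_+=\tilde g$. In both cases, each of the two losses exceeds $Ct^k$ with probability at most $e^{-t}$ under its own class.

Choose halfspaces $H_1$ and $H_2$ of levels $(1-\eps)\alpha$ and $\alpha$, with type~II errors within $\beta/8$ of $\gamma((1-\eps)\alpha)$ and $\gamma(\alpha)$. Let $g_1,g_2$ be the corresponding functions in \eqref{E:both}. They do not depend on the second-stage data.

With probability at least $1-\delta/6$, their losses on all second-stage observations are at most $J=C\log^k(12(n^-+n^+)/\delta)$. Truncated at $J$, the null losses have variance at most $2\alpha J$. Apply Bernstein's inequality to these, and Hoeffding's inequality to the truncated losses of the other class. Our sample sizes satisfy $n^-\ge CJ\log(2/\delta)/\alpha$ and $n^+\ge CJ^2\log(2/\delta)/\beta^2$. So outside a further event of probability $\delta/6$, for $i=1,2$,
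$$\hat P^-(g_i)_+\le(1+\eps_0)P^-(H_i)+2\eps_0\alpha,\qquad \hat P^+(1-g_i)_+\le(1+\eps_0)P^+(H_i^c)+\beta/2 .$$
The VC inequality for the sets $\{g>t\}$ also gives $\sup_{g\in\cG}|(P^+-\hat P^+)[g]|\le\beta/4$ with probability at least $1-\delta/6$. Then
\begin{equation}\label{E:gen}
R^+(\hat\phi)\le\hat P^+(1-\hat g)_++\beta/4 .
\end{equation}

Since $(1+\eps_0)(1-5\eps_0)+2\eps_0\le1-\eps_0$, the function $g_1$ is feasible for \eqref{E:LP}. Therefore
$$\hat P^+(1-\hat g)_+\le(1+\eps)\gamma((1-\eps)\alpha)+3\beta/4 .$$
Since $(1-4\eps_0)(1+3\eps_0)\le1-\eps_0$, the function $(1-4\eps_0)g_2$ is feasible too. By convexity, $(1-(1-4\eps_0)g_2)_+\le4\eps_0+(1-g_2)_+$. Therefore
$$\hat P^+(1-\hat g)_+\le\gamma(\alpha)+5\eps_0+3\beta/4 .$$
Combining the last two displays with \eqref{E:gen} proves \eqref{E:main}. The running time is that of polynomially many calls to \textsc{Split} and one linear program of polynomial size. \qed

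\subsection{Proof of Corollary~\ref{C:risk}}
Let $\eps'=\eps/2$ and $\beta'=\beta/4$. The candidates are the two constant classifiers and, if both labels occur often enough, the classifiers $\hat\phi_\alpha$ of Theorem~\ref{T:main} with parameters $\eps',\beta'$, for all multiples $\alpha\in(0,1)$ of $\beta'$. Divide the failure probability among these runs and the two concentration steps below.

If $\min(p,1-p)\le\beta'$, a constant classifier has risk at most $\beta'$. Otherwise both labels occur often enough by Chernoff's bound, and given the labels the two samples are independent and i.i.d. For a halfspace $H$, let $\alpha$ be the least positive multiple of $\beta'$ with $(1-\eps')\alpha\ge P^-(H)$. If $\alpha<1$, then
$$R(\hat\phi_\alpha)\le(1-p)\alpha+p\big((1+\eps')P^+(H^c)+\beta'\big)\le(1+\eps)R(\1_H)+\beta' .$$
If $\alpha\ge1$, the constant $1$ satisfies the same bound.

Finally, $R(\phi)=\int_0^1R(\1(\phi>t))\,dt$, so some thresholded candidate does at least as well. On fresh observations, the risks of all thresholded candidates can be estimated uniformly within $\beta'$ by the VC inequality. Let $\hat\psi$ minimize the estimate. \qed

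\subsection{Proof of Theorem~\ref{T:edge}}
For a symmetric tensor $S$, write $S(u)$ for its contraction with $u$ in one index, and $S(w^{i})$ for its contraction with $w$ in $i$ indices. The cumulant tensors of $P$ are $\kappa_j=\nabla^j\Lambda(0)$, where $\Lambda(y)=\log Pe^{y\cdot x}$.

The proof uses three lemmas. The first two produce a short list of low-dimensional subspaces such that, for every $w$, one of them nearly contains the vectors $\kappa_j(w^{j-1})$. The third shows that if $w$ is far from this subspace, then $w\cdot x$ has a nonnegligible tail beyond $Z$.

For isotropic log-concave laws, the first lemma is \cite[Theorem~1.2]{BKL}. We deduce it from the Poincar\'e inequality in order to cover $\cL_B$.

\begin{lem}\label{L:cum}
Let $P\in\cL_B$ be $\frac12$-isotropic and let $K$ be as in Lemma~\ref{L:facts}. For all $j\ge1$ and unit vectors $u$, we have $|\kappa_{j+1}(u)|\le2K^{j/2}j!$.
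\end{lem}
\begin{proof}
Consider the tensor-valued Appell polynomials $A_j(x)=\nabla_y^je^{y\cdot x-\Lambda(y)}\big|_{y=0}$. We have $A_0=1$ and $PA_j=0$ for $j\ge1$. For a symmetric tensor $G$ of order $j$,
$$\partial_{x_i}\langle G,A_j\rangle=j\,\langle G(e_i),A_{j-1}\rangle .$$
Since $\sum_i|G(e_i)|^2=|G|^2$, Lemma~\ref{L:facts}(i) and induction give $P\langle G,A_j\rangle^2\le K^j(j!)^2|G|^2$.

Differentiating $P[(u\cdot x)e^{y\cdot x-\Lambda(y)}]=u\cdot\nabla\Lambda(y)$ at the origin $j$ times gives $\kappa_{j+1}(u)=P[(u\cdot x)A_j]$. With $G=\kappa_{j+1}(u)$, Cauchy-Schwarz yields
$$|G|^2=P\big[(u\cdot x)\langle G,A_j\rangle\big]\le2K^{j/2}j!\,|G| . \qedhere$$
\end{proof}

\begin{lem}\label{L:tensor}
Fix $j\ge3$, $b\ge1$ and $\tau\in(0,1)$, and let $r=\lceil b^2/\tau^2\rceil$. Let $S$ be a given symmetric tensor of order $j$ with $|S(u)|\le b$ for all unit $u$. In time $\ell^C$ one can compute a list of subspaces of dimension at most $r$ such that, with probability at least $1-\delta$, for every unit $w$ some listed $V$ satisfies $\dist(S(w^{j-1}),V)\le4\tau$.
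\end{lem}
\begin{proof}
If $r\ge M$, output $\R^M$. Otherwise, one trial draws a standard Gaussian $G\in(\R^M)^{\otimes(j-2)}$ and contracts it with $S$ to get a symmetric matrix $S[G]$. It outputs the span $V$ of $r$ eigenvectors whose eigenvalues are largest in absolute value.

Fix a unit $w$ and an orthonormal basis $(E_i)$ of $(\R^M)^{\otimes(j-2)}$ with $E_1=w^{\otimes(j-2)}$. Then $S[G]=\sum_i\xi_iS[E_i]$ with independent standard normal $\xi_i$. For every unit $u$,
$$\sum_iu^\top S[E_i]^2u=|S(u)|^2\le b^2 .$$
The tail bound for matrix Gaussian series \cite[Theorem~4.1]{Tr} therefore gives
$$\p\Big(\Big\|\sum_{i\ge2}\xi_iS[E_i]\Big\|\ge t\Big)\le2Me^{-t^2/(2b^2)},$$
and the right side is $1/2$ for $t=b\sqrt{2\log(4M)}$. Independently, $\xi_1\ge t/\tau$ with probability at least $M^{-C}$. Hence, with probability at least $M^{-C}$, the matrix $U=S[G]/\xi_1$ satisfies $\|U-S(w^{j-2})\|\le\tau$.

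Since $j\ge3$, we have $|S(w^{j-2})|\le|S(w)|\le b$. The $(r+1)$-st singular value of $S(w^{j-2})$ is thus at most $\tau$, and that of $U$ is at most $2\tau$. If $\Pi$ is the projection on $V^\perp$, then $\|\Pi U\|\le2\tau$, and so $|\Pi S(w^{j-1})|\le3\tau$.

The map $w\mapsto S(w^{j-1})$ is $jb$-Lipschitz on the sphere. It therefore suffices that some trial succeed for each point of a $\tau/(jb)$-net of the sphere. There is such a net with at most $(3jb/\tau)^M$ points, so $\ell^C$ independent trials suffice by a union bound. The net is used only in the analysis.
\end{proof}

\begin{lem}\label{L:stein}
Fix $K\ge1$ and $Z,\lambda>0$. There are $k\ge2$ and $\tau_0,\eta\in(0,1/2]$ with the following property. Let $U,T$ be real random variables with $\E e^{|U|/K}\le2$ and $\E e^{|T|/K}\le2$. Let $c_j$ be the joint cumulant of $U$ and $j$ copies of $T$. If $c_1\ge\lambda$ and $|c_j|\le\tau_0$ for $j\in\{0,2,3,\dots,k\}$, then $\p(T\ge Z)>\eta$.
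\end{lem}
\begin{proof}
For $t\le Z$ define
$$f(t)=\exp\big(16\,e^{2K(t+2K)/\lambda}\big),$$
so that $\lambda f'=2Kf\log f$ there. Extend $f$ to a nondecreasing $C^1$ function that is constant on $[Z+1,\infty)$. Then $f\ge1$, both $f$ and $f'$ are bounded, and $f\log f\ge16$ on $[-2K,\infty)$. Put $\eta=1/\sup(f\log f)\le1/16$.

We first show that $k$ and $\tau_0$ can be chosen so that the hypotheses imply
\begin{equation}\label{E:stein}
|c_1\E f'(T)-\E[Uf(T)]|\le2/3 .
\end{equation}
By Lemma~\ref{L:bern} applied to $f'$, with $\zeta=1/(21K^2)$, there is a polynomial $q$ with $q(0)=f(0)$ and $|q'-f'|\le\zeta e^{|t|/(2K)}$. Then $|q-f|\le2K\zeta e^{|t|/(2K)}$. Also $\E U^2$, $\E T^2$ and $c_1$ are at most $2K^2$. By Cauchy-Schwarz, replacing $f$ by $q$ changes the left side of \eqref{E:stein} by at most $(2\sqrt2+4)K^2\zeta\le1/3$.

Let $k=\max(2,\deg q)$. For small $s$ we have $\E[Ue^{sT}]=(\sum_jc_js^j/j!)\,\E e^{sT}$. Comparing coefficients gives
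\begin{equation}\label{E:cum}
\E[Uq(T)]=\sum_{j=0}^k\frac{c_j}{j!}\,\E q^{(j)}(T).
\end{equation}
The numbers $\E|q^{(j)}(T)|$ are bounded in terms of $q$ and $K$. For $\tau_0$ small enough, the terms with $j\ne1$ therefore total at most $1/3$ in absolute value. This proves \eqref{E:stein}.

Suppose now that $\p(T\ge Z)\le\eta$. Then $\p(-2K\le T\le Z)\ge1-2e^{-2}-\eta\ge1/4$. The inequality $xy\le x\log x+e^y$, valid for $x>0$, gives $\E[Uf(T)]\le K\,\E(f\log f)(T)+2K$. The function $\lambda f'-Kf\log f$ equals $Kf\log f\ge0$ on $(-\infty,Z]$ and is at least $-K/\eta$ elsewhere. Since $c_1\ge\lambda$ and $f'\geq0$,
$$c_1\E f'(T)-\E[Uf(T)]\ge\frac{16K}{4}-K-2K=K\ge1 ,$$
which contradicts \eqref{E:stein}.
\end{proof}

We now prove the theorem. Take $K$ from Lemma~\ref{L:facts}, and take $k,\tau_0,\eta$ from Lemma~\ref{L:stein} with $\lambda=\rho/4$. Let $\tau=\min(\tau_0/5,\rho/4)$. Divide the failure probability $\delta$ among the following constant number of steps.

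By Lemma~\ref{L:est}, the empirical cumulants satisfy $|\hat\kappa_j-\kappa_j|\le\tau$ for $3\le j\le k+1$. By Lemma~\ref{L:cum}, each $\hat\kappa_j$ then meets the hypothesis of Lemma~\ref{L:tensor} with $b=2K^{k/2}k!+1$. Compute a list of subspaces for each $j$. For every choice of one subspace $V_j$ from each list, form $V=V_3+\dots+V_{k+1}$ and add to $\cN$ a $\rho/2$-net of the unit ball of $V$. Each $V$ has bounded dimension, so this takes time $\ell^C$.

Let $w\in\mathcal E(P,Z,\eta)$. One of the spaces $V$ satisfies
$$\dist(\kappa_j(w^{j-1}),V)\le5\tau\le\tau_0,\qquad3\le j\le k+1 .$$
Suppose that $\dist(w,V)>\rho/2$. Let $u$ be the normalized projection of $w$ on $V^\perp$, and put $U=u\cdot x$ and $T=w\cdot x$ with $x\sim P$. Their joint cumulants satisfy
$$|c_0|\le\tau,\qquad c_1\ge u\cdot w-\tau\ge\rho/4,\qquad|c_j|=|u\cdot\kappa_{j+1}(w^j)|\le\tau_0\quad(2\le j\le k).$$
Lemma~\ref{L:stein} gives $P(w\cdot x\ge Z)>\eta$, a contradiction. So $w$ is within $\rho/2$ of the unit ball of $V$, and hence within $\rho$ of $\cN$. This proves (ii), and (i) follows by taking $\delta=1/2$. \qed

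\subsection{Technical lemmas}\label{S:tech}
\begin{lem}\label{L:facts}
There is $K=K(B)\ge1$ such that, for every $\frac12$-isotropic $P\in\cL_B$ and every unit vector $u$:
\begin{itemize}
\item[(i)] $\Var_Pf\le K\,P|\nabla f|^2$ for all polynomials $f$;
\item[(ii)] $Pe^{|u\cdot x|/K}\le2$;
\item[(iii)] the density of $u\cdot x$ under $P$ is at most $K$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\nu$ be the log-concave law with density proportional to $e^{-V}$. Then $e^{-B}\nu\le P\le e^B\nu$. Since $\Var f=\min_s\E(f-s)^2$, variances under $P$ and $\nu$ agree up to a factor $e^B$. In particular the eigenvalues of $\Cov(\nu)$ lie in $[e^{-B}/2,2e^B]$, and Theorem~\ref{T:KLS} gives (i) with constant $2C_0e^{3B}$.

Under $\nu$, the variable $u\cdot x$ is log-concave, with variance at least $e^{-B}/2$ and second moment at most $2e^B$. It therefore has a bounded density and exponential tails, with constants depending only on $B$ \cite[Section~5]{LV}. As $P\le e^B\nu$, (ii) and (iii) follow for $K$ large enough.
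\end{proof}

\begin{lem}\label{L:est}
Fix $B$, $j$ and $\tau>0$, and take $m=\ell^C$ draws from $P\in\cL_B$. Each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(i)] If $\hat\mu$ and $\hat\Sigma$ are the sample mean and covariance, the image of $P$ under $x\mapsto\hat\Sigma^{-1/2}(x-\hat\mu)$ is $\tau$-isotropic.
\item[(ii)] If $P$ is $\frac12$-isotropic, the cumulant $\hat\kappa_j$ of $\hat P$ satisfies $|\hat\kappa_j-\kappa_j|\le\tau$.
\end{itemize}
\end{lem}
\begin{proof}
In (ii), Lemma~\ref{L:facts}(ii) and H\"older's inequality show that a monomial of degree at most $j$ has $L^s$ norm at most $Cs^j$ for $s\geq2$. By the Marcinkiewicz-Zygmund inequality, the error of its empirical mean has $L^s$ norm at most $Cs^{j+1/2}/\sqrt m$. Take $s=2+\log((M+1)^j/\delta)$. By Markov's inequality and a union bound, with probability $1-\delta$ all these errors are at most $eCs^{j+1/2}/\sqrt m$. Each of the $M^j$ entries of $\kappa_j$ is a fixed polynomial in boundedly many bounded moments, so (ii) follows. For (i), affine equivariance lets us assume that $P$ is isotropic, and we apply (ii) with $j=1,2$ and a smaller $\tau$.
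\end{proof}

The next lemma is a one-sided form of Bernstein's classical theorem on weighted approximation.

\begin{lem}\label{L:bern}
Let $f:\R\to\R$ be bounded and continuous, and let $s,\zeta>0$. There is a polynomial $q$ with $f(t)\le q(t)\le f(t)+\zeta e^{s|t|}$ for all $t$.
\end{lem}
\begin{proof}
The products of polynomials with $e^{-s|t|}$ are dense in the continuous functions vanishing at infinity. Indeed, suppose that a finite signed measure $\mu$ annihilates them. The Fourier transform of $e^{-s|t|}\mu$ is analytic in a strip and all its derivatives vanish at $0$, so $\mu=0$. Hence some polynomial $q_0$ satisfies $|f-q_0|\le(\zeta/5)e^{s|t|}$.

The polynomials $E_N(t)=\sum_{i\le N}(st)^{2i}/(2i)!$ increase to $\cosh(st)$. Once $2N>\deg q_0$, we have $(4\zeta/5)E_N\ge|f-q_0|$ outside a compact interval that does not depend on $N$. On that interval the same holds for large $N$, because $E_N\ge e^{s|t|}/4$ there. Take $q=q_0+(4\zeta/5)E_N$.
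\end{proof}

The last lemma is essentially known \cite{KKM}. We prove the form that we need.

\begin{lem}\label{L:sand}
Fix $B\ge0$ and $\zeta\in(0,1)$. There are $k$ and $C$ such that, for every $P\in\cL_B$ and every halfspace $H$, some polynomial $g$ of degree at most $k$ satisfies
$$g\ge\1_H\ \text{ on }\R^M,\qquad Pg\le P(H)+\zeta,\qquad P(g>Ct^k)\le e^{-t}\quad(t\ge1).$$
\end{lem}
\begin{proof}
We may assume that $P$ is isotropic and that $H=\{w\cdot x\ge z\}$ with $|w|=1$. Let $Z=\sqrt{3/\zeta}$, so that $P(|w\cdot x|\ge Z)\le\zeta/3$. If $z<-Z$, take $g=1$. If $z>Z$, replace $z$ by $Z$, which enlarges $H$ by a set of mass at most $\zeta/3$. So we may assume $|z|\le Z$.

Put $T=w\cdot x-z$ and $f(t)=\min(1,(1+3Kt/\zeta)_+)$. By Lemma~\ref{L:facts}, $Pf(T)\le P(H)+\zeta/3$ and $Pe^{|T|/K}\le2e^{Z/K}$. Lemma~\ref{L:bern} gives a polynomial $q$, depending only on $K$ and $\zeta$, with
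$$f(t)\le q(t)\le f(t)+\tfrac\zeta6\,e^{(|t|-Z)/K}.$$
Then $g=q(T)$ has the first two properties. The third follows from $|q(t)|\le C(1+|t|)^k$ and the exponential moment of $T$.
\end{proof}

\end{document}
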